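\documentclass[10pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kn}{\kappa_{\neq}}
\newcommand{\Eloc}{E_{\mathrm{loc}}}
\newcommand{\Ecut}{E_{\mathrm{cut}}}
\newcommand{\In}{\mathrm{In}}

\title{Simultaneous Arrival without Locating the Target:\\ Cut-Set Limits for Constant-Speed Vehicles over Bit-Limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of constant-speed vehicles with bounded lateral acceleration must pass through a stationary target in $\R^d$ at a common time. Only some vehicles sense the target. The seeker-less ones are reached through a directed network whose links carry finitely many bits. We study the best exponent with which the worst-case miss distance can decay in the bit budget, assuming noiseless sensing and links, a common frame and clock, known speeds, and a sufficiently long flight. Let $\kappa$ be the smallest capacity entering a set of seeker-less vehicles, and let $\kn$ be the smallest capacity entering such a set that contains two different speeds. Designs in which every vehicle learns the target position or its arrival time have optimal exponent $\kappa/d$, and they are optimal among all designs if and only if $\kn=\kappa$. Our main result is a max-flow min-cut theorem: if the seeker-less vehicles have distinct speeds and the links among them form no directed cycle, the optimal exponent is exactly $\min\{\kappa/(d-1),\,\kn/d\}$. The same formula holds, with cycles allowed, if they all share one speed. In the plane, the optimal miss distance can therefore be of the order of the square of the best one available through estimation. For other speed patterns the formula can fail. On planar acyclic instances with two speeds, it is NP-hard to approximate the exponent within any factor below $25/24$.

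\medskip
\noindent\emph{\textbf{Keywords}}--- Simultaneous arrival, heterogeneous sensing, control under communication constraints, network coding.
\end{abstract}

\section{Introduction}\label{sec:intro}
Bringing several vehicles to one point at one instant is a basic task of cooperative guidance. It is difficult when the vehicles cannot change speed and can turn only at a bounded rate. It is more difficult when most of them do not sense the destination and must be told about it by their neighbors. Terminal accuracy is then limited by the network as well as by the guidance law.

Existing strategies either assign the arrival time in advance \cite{JLT06} or agree on it by exchanging time-to-go values \cite{JLT10,ZY16}. The recent works \cite{Xiao26,GVF26} combine max-consensus with bounded turn rates, for vehicles that know their destinations. Gopikannan, Kumar, and Sinha \cite{GKS26} treated teams in which only some vehicles carry seekers. There, a distributed observer first gives every vehicle the target position, and a consensus protocol then aligns the time-to-go values, each within a predefined time. They motivate directed graphs partly by limited bandwidth, but their links carry exact real numbers. This leaves open what a given network can deliver, and whether estimation followed by agreement is the best use of it.

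For stabilization, such questions are answered by data-rate theorems \cite{TM04,NE04}, and the work in \cite{Wong09} introduced a communication complexity for control tasks. The authors of \cite{PY19} studied the tradeoff between bits of advice and path length for a single agent seeking a point in the plane. These results do not involve a common arrival time. The closest tools turn out to come from distributed storage. The work in \cite{Dimakis10} gave a cut-set bound for rebuilding one symbol of a code from the others. Con and Tamo \cite{CT21} attained it asymptotically for two-dimensional Reed--Solomon codes over prime fields by means of arithmetic progressions, and the authors of \cite{SRR12} disseminated coded shares across graphs that satisfy a connectivity condition. To our knowledge, the optimal accuracy of simultaneous arrival over a bit-limited network has not been determined before.

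In this work, each link carries a number of bits proportional to a parameter $n$, and we seek the exponent $E^\star$ for which the smallest worst-case miss distance behaves like $2^{-nE^\star}$. The model is kinematic and noiseless, with a common frame and clock, known speeds, and a sufficiently long horizon. The contributions are as follows.

We first bound every possible design. A group of seeker-less vehicles must receive the equivalent of $d-1$ coordinates of the target, and of all $d$ coordinates if it contains two different speeds. This gives $E^\star\le\min\{\kappa/(d-1),\kn/d\}$. Designs in which each vehicle locates the target, or knows when it will arrive, reach exactly $\kappa/d$.

Our main theorem shows that the upper bound is attained, in every dimension $d\ge2$ and for arbitrary link capacities, when the seeker-less vehicles have distinct speeds and the links among them are acyclic. The vehicles ride a common moving hyperplane, which synchronizes them for all target positions at once. Each then needs only its own projection of the target, and we construct a network code that delivers these different projections at the cut-set bound. When the seeker-less vehicles share one speed, the bound is attained even with cycles.

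For arbitrary speeds and arbitrary directed networks in which every vehicle is reachable, we prove that locating the target is optimal if and only if some minimum cut encloses two different speeds. With equal link budgets, it is optimal on the six-vehicle network of \cite{GKS26} and loses half the exponent on the four-vehicle network.

Finally, we show that some hypothesis on the speeds is needed. In the plane, with two speeds and an acyclic network, the cut-set bound can fail and $E^\star$ is NP-hard to approximate. We do not determine $E^\star$ for general cyclic networks with distinct speeds.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:eval} evaluates them on three networks, and Section~\ref{sec:conc} concludes.

\section{Background and Problem Formulation}\label{sec:problem}
Consider $N$ vehicles in $\R^d$, $d\ge2$. The position $z_i$ of the $i$th vehicle has a Lipschitz derivative and obeys
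\begin{equation}\label{eq:kin}
|\dot z_i(t)|=V_i>0,\qquad |\ddot z_i(t)|\le A\quad\text{for almost every } t\in[0,T],
\end{equation}
where $A>0$. For $d=2$, these are the kinematics of \cite{GKS26} with saturated lateral acceleration. Each vehicle starts within a known distance $R_0$ of the origin with an arbitrary heading, and knows only its own initial state. The target is a point $p=(x,y)\in\Omega=[0,1]^d$, with $x\in\R^{d-1}$ and $y\in\R$.

The \emph{informed} vehicles know $p$. The others form the nonempty set $\mathcal U$ of \emph{seeker-less} vehicles. A directed link $(u,v)$ has a capacity $c_{uv}>0$ and may carry at most $nc_{uv}$ bits in total. We merge the informed vehicles into a node $0$, adding the capacities of parallel links. Links into informed vehicles are permitted, but our constructions do not use them. We write $\In(v)\subseteq\mathcal U\cup\{0\}$ for the in-neighbors of $v\in\mathcal U$. A \emph{tree} is always rooted at $0$ and directed away from it.

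\begin{assumption}\label{asm:basic}
The network has a spanning tree. The vehicles share a frame and a clock, and the network and speeds are known at design time. The horizon satisfies $T\ge T_0$, where $T_0$ is the constant, independent of $n$, given by Lemma~\ref{lem:front}.
\end{assumption}
Assumption~\ref{asm:basic} is in force throughout.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of a fixed schedule of transmissions (times, links, and lengths) within the budgets, together with rules for messages and steering. A vehicle's messages and steering are arbitrary causal functions of its initial state, the bits it has received, and, if it is informed, $p$. The \emph{error} of the scheme is
\[
\sup\ \min_{t\in[0,T]}\ \max_{1\le i\le N}|z_i(t)-p|,
\]
with the supremum over $p\in\Omega$ and all initial states. If $\eps^\star(n)$ is the infimum of the errors, the \emph{optimal exponent} is $E^\star=\liminf_{n\to\infty}-\frac1n\log\eps^\star(n)$. Logarithms are to base two.
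\end{definition}

\begin{definition}
In a \emph{locating} scheme, every seeker-less vehicle also outputs an estimate $\hat p_i$ at time $T$, and the error is the larger of the quantity above and $\sup\max_i|\hat p_i-p|$. The corresponding optimal exponent is $\Eloc$.
\end{definition}

\begin{remark}\label{rem:loc}
If a vehicle can name a time $\tau_i$ at which it is within $\eps$ of the target, it can output $\hat p_i=z_i(\tau_i)$. Hence $\Eloc$ limits every design whose terminal accuracy rests on a target observer, on a preassigned arrival time, or on an agreed time-to-go.
\end{remark}

For nonempty $U\subseteq\mathcal U$, let $\rho(U)$ be the total capacity of the links entering $U$. Define
\begin{equation}\label{eq:cuts}
\kappa=\min_U\rho(U),\qquad \kn=\min_{U\text{ has two different speeds}}\rho(U),\qquad \Ecut=\min\Big\{\frac{\kappa}{d-1},\frac{\kn}{d}\Big\},
\end{equation}
with $\kn=\infty$ if all seeker-less speeds agree. Then $0<\kappa\le\kn$, and both numbers are computable by maximum flows from $0$ to single vehicles and to pairs.

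Constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ may depend on the problem data and on fixed design parameters, but never on $n$, $\eps$, or $p$. Exceeding the budgets by $O(1)$ bits does not affect an exponent, since $n$ can be replaced by $n-O(1)$. We write $\|t\|$ for the distance from $t\in\R$ to $\Z$. We use three known results.

\begin{lemma}[Edmonds \cite{Edmonds73}]\label{lem:edm}
If $\rho(U)\ge k>0$ for all nonempty $U\subseteq\mathcal U$, there are spanning trees with positive weights summing to $k$ whose total weight on each link is at most its capacity.
\end{lemma}
This fractional form follows from the integer one by scaling and passing to a limit. By splitting a string among the trees, node $0$ can deliver $nk-O(1)$ bits to every vehicle.

\begin{lemma}[Kleinbock and Margulis {\cite[Theorem A]{KM98}}]\label{lem:km}
Let $\theta_1,\dots,\theta_k$ be real analytic on an open interval, with $1,\theta_1,\dots,\theta_k$ linearly independent over $\R$. For almost every $\nu$ and every $\eta>0$, there is $c>0$ such that $\max_l\|j\theta_l(\nu)\|\ge c\,j^{-(1+\eta)/k}$ for all integers $j\ge1$.
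\end{lemma}

\begin{lemma}[Multilinear Kakeya inequality \cite{Guth10,BG11}, see {\cite[Theorem 1]{CV13}}]\label{lem:kak}
Let $\chi_1,\dots,\chi_k$ be the indicators of the $r$-neighborhoods of $k$ lines in $\R^3$ with unit directions $\omega_1,\dots,\omega_k$. For an absolute constant $C$,
\[
\int_{\R^3}\Big(\sum_{i,j,l}\chi_i\chi_j\chi_l\,|\det(\omega_i,\omega_j,\omega_l)|\Big)^{1/2}\le Cr^3k^{3/2}.
\]
\end{lemma}

\begin{problem}
Determine $E^\star$ from the network and the speeds, and decide when $E^\star=\Eloc$.
\end{problem}

\section{Optimal Accuracy of Cooperative Simultaneous Arrival}\label{sec:main}
We begin with the limits. One trajectory serves a whole curve of possible targets, whereas two trajectories of different speeds serve only boundedly many small regions together.

\begin{lemma}\label{lem:cover}
Let $0<\eps\le1$ and let $z_i,z_j$ obey \eqref{eq:kin}.
(i) The points within $\eps$ of the path of $z_i$ are covered by $O(1/\eps)$ balls of radius $2\eps$.
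(ii) If $V_i\ne V_j$, the points within $\eps$ of both $z_i(t)$ and $z_j(t)$ for some $t$ are covered by $O(1)$ balls of radius $O(\eps)$.
\end{lemma}
\begin{proof}
Part (i) holds because the path has length $V_iT$. For (ii), put $\Delta=|V_i-V_j|$ and $g=z_i-z_j$, so that $|\dot g|\ge\Delta$ and $|\ddot g|\le2A$. Divide $[0,T]$ into $\lceil4AT/\Delta\rceil$ intervals of length at most $\Delta/(4A)$. On each interval, the component of $\dot g$ along its direction at the left endpoint stays at least $\Delta/2$. The times in that interval with $|g|\le2\eps$ therefore differ by at most $8\eps/\Delta$, and the corresponding points lie in one ball of radius $(1+8V_i/\Delta)\eps$.
\end{proof}

\begin{theorem}[Cut-Set Bound]\label{thm:conv}
For every network and all speeds, $E^\star\le\Ecut$ and $\Eloc\le\kappa/d$.
\end{theorem}
\begin{proof}
Take a scheme with error at most $\eps\le1$, and fix the initial states and a nonempty $U\subseteq\mathcal U$. By induction along the schedule, the bits entering $U$ determine all messages, trajectories, and outputs of the vehicles in $U$. These bits take at most $2^{n\rho(U)}$ values, and the sets of targets producing the various values cover $\Omega$. By Lemma~\ref{lem:cover}(i), each such set lies in a set of volume $O(\eps^{d-1})$. Hence $2^{n\rho(U)}\eps^{d-1}\gtrsim1$.

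If $U$ has two different speeds, Lemma~\ref{lem:cover}(ii) improves the volume to $O(\eps^d)$. The same is true for every $U$ if the scheme is locating, since the targets lie within $\eps$ of an output. In these cases $2^{n\rho(U)}\eps^d\gtrsim1$. Minimizing over $U$ proves both bounds.
\end{proof}

To save one coordinate, the vehicles must arrive together without knowing when. We achieve this by keeping all of them on a hyperplane that sweeps across $\Omega$. Let $V_{\min}=\min_iV_i$. A \emph{front} is a choice of $\nu\in[V_{\min}/2,V_{\min}]$ and \emph{slopes} $a_i\in\R^{d-1}$ with $\nu^2(1+|a_i|^2)=V_i^2$. The \emph{direction} and the \emph{offset} of the $i$th vehicle are
\begin{equation}\label{eq:offset}
w_i=(a_i,1),\qquad \xi_i(p)=x-a_iy .
\end{equation}

\begin{lemma}\label{lem:front}
For any communication deadline $t_p>0$ there is $T_0$, depending only on $t_p$, $R_0$, $A$, $d$, and the speeds, with the following property. Fix a front and let $T\ge T_0$. If at time $t_p$ every vehicle holds $\hat\xi_i$ with $|\hat\xi_i-\xi_i(p)|\le\eps\le1$, the team can achieve error at most $\eps$ with no further communication.
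\end{lemma}
\begin{proof}
Each vehicle flies straight until $t_p$. Its turning radius is $\varrho_i=V_i^2/A$. Two poses in a plane, at distance $D$, are joined by a left arc, a segment, and a left arc of total length at most $D+(4\pi+2)\varrho_i$, as in \cite{Dubins57}. In $\R^d$, one planar path reaches a required position and a second corrects the heading. Thus the position $(\hat\xi_i,0)$ with heading $w_i$ is reachable by a path whose length has a uniform bound $L$.

Fix $t_e$ with $V_i(t_e-t_p)\ge L+2\pi\varrho_i$ for all $i$. Appending one full circle of suitable radius, at least $\varrho_i$, brings the vehicle to that pose exactly at $t_e$. From then on it flies straight:
\[
z_i(t)=(\hat\xi_i,0)+\nu(t-t_e)w_i .
\]
At the common time $\tau=t_e+y/\nu$ we have $z_i(\tau)-p=(\hat\xi_i-\xi_i(p),0)$ for every $i$. Take $T_0=t_e+2/V_{\min}$.
\end{proof}

We fix $t_p$ and schedule all transmissions before it. It remains to deliver the offsets.

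\begin{theorem}[Locating Schemes and Equal Speeds]\label{thm:equal}
On every network, $\Eloc=\kappa/d$. If all seeker-less vehicles have the same speed, then $E^\star=\Ecut=\kappa/(d-1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:edm}, all vehicles can be sent $n\kappa-O(1)$ common bits. These describe $p$ to within $O(2^{-n\kappa/d})$. With equal speeds, give all seeker-less vehicles the same slope. The bits then describe their common offset to within $O(2^{-n\kappa/(d-1)})$. Apply Lemma~\ref{lem:front} and Theorem~\ref{thm:conv}.
\end{proof}

Different speeds force different slopes, and two different offsets together determine $p$. A vehicle may therefore need a quantity that none of its in-neighbors knows, while it lacks the capacity to recover $p$. The main theorem shows that this costs nothing beyond the cuts in \eqref{eq:cuts}.

\begin{assumption}\label{asm:main}
(a) The links between seeker-less vehicles form no directed cycle. (b) The two ends of each such link have different speeds. (c) If $d=2$, the seeker-less in-neighbors of each seeker-less vehicle have pairwise different speeds.
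\end{assumption}
Parts (b) and (c) hold whenever the seeker-less speeds are distinct. Cycles through informed vehicles are allowed.

\begin{theorem}[Max-Flow Min-Cut Theorem for Simultaneous Arrival]\label{thm:main}
Under Assumption~\ref{asm:main}, for every $d\ge2$ and all link capacities,
\[
E^\star=\min\Big\{\frac{\kappa}{d-1},\ \frac{\kn}{d}\Big\}.
\]
\end{theorem}

In the code that proves this, vehicle $v$ learns $p$ up to an arithmetic progression along its own direction of flight. The progression is sparser when $v$ has more incoming capacity. Each link carries information only about what its two ends will know in common.

Normalize the capacities by setting
\[
\gamma_{uv}=c_{uv}/\Ecut,\qquad r_v=\sum_{u\in\In(v)}\gamma_{uv},\qquad \delta_v=\max\{0,d-r_v\},\qquad e_v=1-\delta_v .
\]
The cut $\{v\}$ gives $r_v\ge d-1$, so $\delta_v,e_v\in[0,1]$. For a link $(u,v)$ with $u,v\in\mathcal U$, the cut $\{u,v\}$ and Assumption~\ref{asm:main}(a,b) give $r_u+r_v-\gamma_{uv}\ge d$. Since also $r_v\ge\gamma_{uv}$,
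\begin{equation}\label{eq:pair}
r_v-\gamma_{uv}\ge\delta_u .
\end{equation}

Fix a front, a precision $\eps\in(0,1)$, and \emph{steps} $h_v\in[\eps^{\delta_v},2\eps^{\delta_v}]$, so that $\eps\le h_v\le2$. For a link $(u,v)$ inside $\mathcal U$, the vectors $w_u,w_v$ are independent. Complete them to a fixed basis, let $(\alpha,\beta,g_3,\dots,g_d)$ be the coordinates of $p\in\R^d$ in it, and define
\[
M_{uv}(p)=\Big(\Big\lfloor\frac{\alpha\bmod h_u}{\eps}\Big\rfloor,\Big\lfloor\frac{\beta\bmod h_v}{\eps}\Big\rfloor,\Big\lfloor\frac{g_3}{\eps}\Big\rfloor,\dots,\Big\lfloor\frac{g_d}{\eps}\Big\rfloor\Big).
\]
The \emph{record} $S_v(p)$ consists of $\lfloor\xi_v(p)/\eps\rfloor$, taken componentwise, and the values $M_{uv}(p)$ and $M_{vu}(p)$ of all links inside $\mathcal U$ that enter or leave $v$. If $0\in\In(v)$, put $M_{0v}=S_v$. Two properties follow from the definitions.
\begin{itemize}
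\item[(P1)] If $u\ne0$ and $M_{uv}(q)=M_{uv}(p)$, then $q-p\in h_u\Z w_u+h_v\Z w_v+O(\eps)$.
\item[(P2)] $S_v$ is invariant under translation by $h_vw_v$, and takes $O(1)$ values on any ball of radius $O(\eps)$.
\end{itemize}
For $J\subseteq\In(v)$, the ambiguity left by the links from $J$ is
\[
\Lambda_v(J)=\max_{p\in\Omega}\#\{S_v(q):q\in\Omega,\ M_{uv}(q)=M_{uv}(p)\text{ for all }u\in J\}.
\]
The key step is to show that the remaining links have enough capacity to remove it.

\begin{lemma}\label{lem:align}
Under Assumption~\ref{asm:main}, there is a front such that, for every $\eta>0$ and $\eps\in(0,1)$, the steps can be chosen to satisfy
\begin{equation}\label{eq:amb}
\Lambda_v(J)\le C_\eta\,\eps^{-\eta-\sum_{u\in\In(v)\setminus J}\gamma_{uv}}\qquad\text{for all }v\in\mathcal U,\ J\subseteq\In(v),
\end{equation}
with $C_\eta$ independent of $\eps$.
\end{lemma}
\begin{proof}
Three cases hold for every front and all steps. If $0\in J$, then $\Lambda_v(J)=1$. If $J=\emptyset$, translate each $q\in\Omega$ by a multiple of $h_vw_v$ into a bounded part of the slab $0\le y<h_v$. That part is covered by $O(h_v\eps^{-d})$ balls of radius $\eps$, so (P2) gives $\Lambda_v(\emptyset)\lesssim\eps^{-(d-\delta_v)}\le\eps^{-r_v}$. If $J=\{u\}$ with $u\ne0$, then $q-p=kh_uw_u+lh_vw_v+O(\eps)$ by (P1). As $q-p$ is bounded, the integer $k$ has $O(1/h_u)$ possible values, each giving $O(1)$ records by (P2). Thus $\Lambda_v(\{u\})\lesssim\eps^{-\delta_u}$, and \eqref{eq:pair} gives \eqref{eq:amb}.

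It remains to treat $J=\{u_0,\dots,u_m\}\subseteq\mathcal U$ with $m\ge1$.

\emph{The case $d\ge3$.} Take $\nu<V_{\min}$. Each slope ranges over a sphere of positive radius in $\R^{d-1}$, and a line meets such a sphere in at most two points. We can therefore choose the slopes successively so that they are distinct and no three are collinear. Then $w_{u_0},w_{u_1},w_v$ are independent. Comparing (P1) for $u_0$ and $u_1$ shows that the multiple of $w_{u_0}$ is $O(\eps)$. Hence $q-p\in h_v\Z w_v+O(\eps)$ and $\Lambda_v(J)=O(1)$.

\emph{The case $d=2$: choice of the front.} For $\nu\in(V_{\min}/2,V_{\min})$, let $s_i=(V_i^2-\nu^2)^{1/2}$ and $a_i=s_i/\nu$. For $u\in J$ and $1\le k\le m$, put
\[
b_u=\frac1{a_u-a_v}=\frac{\nu(s_u+s_v)}{V_u^2-V_v^2},\qquad D_k=b_{u_k}-b_{u_0}.
\]
The speeds in $J\cup\{v\}$ are distinct, so no $D_k$ vanishes. Moreover, the corresponding functions $s_i(\nu)$ are linearly independent. Indeed, a nontrivial relation would extend analytically up to the smallest speed occurring in it, where exactly one term has an unbounded derivative. It follows that the $b_u$ are linearly independent, and so are $D_1,\dots,D_m$.

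For $m\ge2$, Lemma~\ref{lem:km} thus applies to the $m-1$ functions $\theta_k=D_k/D_1$, $2\le k\le m$. Fix one $\nu$ for which its conclusion holds for all the finitely many pairs $(v,J)$.

\emph{Constraints from the step of $v$.} Suppose that $p,q\in\Omega$ agree in $M_{uv}$ for all $u\in J$. Let $\zeta=\xi_v(q-p)$, and let $y'$ be the last coordinate of $q-p$. For each $u\in J$,
\begin{equation}\label{eq:decomp}
q-p=b_u\zeta\,w_u+(y'-b_u\zeta)\,w_v .
\end{equation}
By (P1), $b_u\zeta\in h_u\Z+O(\eps)$ and $y'-b_u\zeta\in h_v\Z+O(\eps)$. Subtracting the latter relations eliminates $y'$ and gives $D_k\zeta\in h_v\Z+O(\eps)$ for $1\le k\le m$. Taking $k=1$, we get $\zeta=\zeta_j+O(\eps)$, where $\zeta_j=jh_v/D_1$ and $j\in\Z$. For a constant $K$ independent of the steps, this integer satisfies
\begin{align}
&|j|\le K\eps^{-\delta_v},\qquad \|j\theta_k\|\le K\eps^{e_v}\quad(2\le k\le m),\label{eq:j1}\\
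&\operatorname{dist}(b_u\zeta_j,h_u\Z)\le K\eps\quad(u\in J).\label{eq:j2}
\end{align}
By \eqref{eq:decomp} with $u=u_0$, each $j$ confines $q$ to $p+b_{u_0}\zeta_jw_{u_0}+h_v\Z w_v+O(\eps)$, and so accounts for $O(1)$ records. It suffices to count the solutions of \eqref{eq:j1}--\eqref{eq:j2}. These conditions do not involve $p$.

If $m\ge2$, apply Lemma~\ref{lem:km}, with $\eta/N$ in place of $\eta$, to the difference of two distinct solutions of \eqref{eq:j1}. The difference has absolute value $\gtrsim\eps^{-(m-1)e_v/(1+\eta/N)}\ge\eps^{-(m-1)e_v+\eta}$. Since $\delta_v=1-e_v$, the number of solutions of \eqref{eq:j1} is
\begin{equation}\label{eq:count1}
O\big(1+\eps^{-1+me_v-\eta}\big).
\end{equation}
For $m=1$, the same estimate follows from the bound on $|j|$.

\emph{Constraints from the steps of the in-neighbors.} Choose the reciprocals $1/h_i$, $i\in\mathcal U$, independently and uniformly from $[\eps^{-\delta_i}/2,\eps^{-\delta_i}]$, and condition on $h_v$. Because $h_v\ge\eps$, only $O(1)$ integers $j$ have $|b_u\zeta_j|\le2K\eps$ for some $u\in J$.

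For any other $j$ and any $u\in J$, the variable $t=|b_u\zeta_j|/h_u$ is uniform on an interval $[L/2,L]$ with $L/2>g:=K\eps^{e_u}$. Condition \eqref{eq:j2} implies $\|t\|\le g$. Then $t$ lies within $g$ of a positive integer below $3L/2$, which has probability at most $2g(3L/2)/(L/2)=6g$. These events are independent over $u\in J$. Together with \eqref{eq:count1}, the expected number of solutions of \eqref{eq:j1}--\eqref{eq:j2} is
\[
O\big(1+\eps^{-\phi-\eta}\big),\qquad \phi=1-me_v-\sum_{u\in J}e_u .
\]
By Markov's inequality and a union bound, one choice of steps satisfies this estimate, with a larger constant, for all $(v,J)$.

\emph{Comparison with the capacities.} We must check that $\phi\le r_v-\sum_{u\in J}\gamma_{uv}$. The right-hand side is nonnegative. If $\delta_v=0$, then $e_v=1$ and $\phi\le0$. Otherwise $r_v=1+e_v$, and \eqref{eq:pair} reads $\gamma_{uv}\le e_u+e_v$. Summing over the $m+1$ members of $J$ gives the claim.
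\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:conv}. For the lower bound, take the front and steps of Lemma~\ref{lem:align}. We use random binning \cite{SW73}, and remove the randomness by sampling as in \cite{Newman91}.

For each link $(u,v)$ with $v\in\mathcal U$, let $H_{uv}$ be an independent, uniformly random function from $M_{uv}(\Omega)$ to strings of $\lceil\gamma_{uv}\log(1/\eps)\rceil$ bits. A record $s\in S_v(\Omega)$ specifies a value $M_{uv}[s]$ for each $u\in\In(v)$. Define the list
\[
\mathcal L_v(p)=\{s\in S_v(\Omega):H_{uv}(M_{uv}[s])=H_{uv}(M_{uv}(p))\text{ for all }u\in\In(v)\},
\]
which contains $S_v(p)$. If $M_{uv}[s]=M_{uv}(p)$ exactly for $u\in J$, then $s$ is listed with probability at most $\prod_{u\in\In(v)\setminus J}\eps^{\gamma_{uv}}$. Summing \eqref{eq:amb} over $J$ bounds the expected size of the list by $B=2^NC_\eta\eps^{-\eta}$.

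Call the family $(H_{uv})$ \emph{good for $p$} if all lists $\mathcal L_v(p)$ have size at most $2NB$. This has probability at least $1/2$. It depends on $p$ only through $(S_v(p))_{v\in\mathcal U}$, which takes $O(\eps^{-d})$ values on $\Omega$ by (P2). Hence, with positive probability, $O(\log(1/\eps))$ independent families include a good one for every $p$. Fix such a collection at design time.

Node $0$ first sends a header down a spanning tree. It names a family that is good for $p$ and, for each $v$, the lexicographic position of $S_v(p)$ in $\mathcal L_v(p)$. Its length is at most $N\eta\log(1/\eps)+O(\log\log(1/\eps))$. The nodes then act in a topological order, starting with $0$, and each $u$ sends $H_{uv}(M_{uv}(p))$ on its outgoing links. When $v$ has heard from all its in-neighbors, it forms $\mathcal L_v(p)$ and selects $S_v(p)$ using the header. This record contains the values needed for its own transmissions. By induction, every vehicle obtains its record, and therefore its offset to within $\sqrt{d-1}\,\eps$, for every $p\in\Omega$.

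Given $0<E<\Ecut$, set $\eps=2^{-nE}$. The link $(u,v)$ carries at most $nc_{uv}E/\Ecut+nN\eta E+O(\log n)$ bits. This is below $nc_{uv}$ if $\eta$ is small and $n$ is large. Lemma~\ref{lem:front} gives $E^\star\ge E$, and we let $E\uparrow\Ecut$.
\end{proof}

\begin{remark}
For $d=2$, the offsets $x-a_iy$ form a real Reed--Solomon code of dimension two. The use of arithmetic progressions to eliminate the unwanted coordinate follows Con and Tamo \cite{CT21}, who repair one symbol from helpers holding their own symbols. Lemma~\ref{lem:km} plays the role that Diophantine approximation plays in real interference alignment \cite{MGMK14}. The new elements are the vehicle-dependent random steps, which carry partial knowledge through a network with arbitrary capacities, and the fact that the single parameter $\nu$ suffices for any distinct speeds.
\end{remark}

We now drop Assumption~\ref{asm:main} and decide when locating the target is optimal.

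\begin{theorem}[Optimality of Locating Schemes]\label{thm:iff}
For every network, cyclic or not, and all speeds, $E^\star=\Eloc$ if and only if $\kn=\kappa$.
\end{theorem}
\begin{proof}
If $\kn=\kappa$, then $\kappa/d=\Eloc\le E^\star\le\Ecut=\kappa/d$. Suppose that $\kn>\kappa$, and call $U$ \emph{tight} if $\rho(U)=\kappa$. Since $\rho(U\cup U')+\rho(U\cap U')\le\rho(U)+\rho(U')$, intersecting tight sets have a tight union. The maximal tight sets $U_1,\dots,U_m$ are therefore disjoint. Each has a single speed, so we may choose a front with a common slope $a^{(k)}$ on $U_k$.

Take a packing of total weight $\kappa$ from Lemma~\ref{lem:edm}. Each of its trees enters each tight set at least once. Comparing weight with capacity shows that it enters exactly once, and that every link entering a tight set belongs to some tree of the packing.

We claim that for each $k$ there is a tree $B_k$ on $\{0\}\cup(\mathcal U\setminus U_k)$ that enters every tight set outside $U_k$ exactly once. Let $W$ consist of the vehicles outside $U_k$ that cannot be reached from $0$ while avoiding $U_k$. Then $\rho(W\cup U_k)\le\rho(U_k)$, so $W=\emptyset$ by maximality. Delete $U_k$, contract each other $U_l$, and take a spanning tree of the result. Its link into $U_l$ belongs to a tree of the packing, which enters $U_l$ by that link only. Expand $U_l$ using the links of that packing tree inside $U_l$. The resulting $B_k$ agrees with a packing tree on the links with head in $U_l$, which proves the claim.

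For a small $t>0$, reserve capacity $t$ on each of $B_1,\dots,B_m$. Every tight set retains incoming capacity exactly $\kappa-(m-1)t$. If $t$ is small enough, all residual link capacities are positive and all other sets retain at least this much. We may also assume $mt<E:=(\kappa+t)/d$.

Split the first $\lceil nE\rceil$ binary digits of $y$ into $m$ groups of $\lfloor nt\rfloor$ digits and one remaining group. If $y_1,\dots,y_m$ and $y_0$ are their contributions, then $y=y_0+y_1+\dots+y_m+O(2^{-nE})$. Put $x'=x-\sum_{k=1}^ma^{(k)}y_k$. Send $y_k$ down $B_k$. Over the residual network, send $y_0$ and an $O(2^{-nE})$-accurate value of $x'$ to everyone. This takes $n(dE-mt)+O(1)=n(\kappa-(m-1)t)+O(1)$ bits, which Lemma~\ref{lem:edm} permits.

A vehicle outside all the $U_k$ recovers $p$ to within $O(2^{-nE})$. A vehicle in $U_k$ lacks only $y_k$, which cancels from its offset:
\[
x-a^{(k)}y=x'-a^{(k)}y_0+\sum_{l\ge1,\ l\ne k}\big(a^{(l)}-a^{(k)}\big)y_l+O(2^{-nE}).
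\]
Lemma~\ref{lem:front} gives $E^\star\ge E>\kappa/d$.
\end{proof}

In the plane, a front offers only two slopes for each speed. The last theorem shows that no scheme, however it curves its trajectories, can fully escape this restriction. Given a $3$-uniform hypergraph $\mathcal H$ with at least one hyperedge, form an instance with $d=2$ and fixed speeds $V\ne V'$. Each vertex is a vehicle of speed $V$ with a unit link from $0$. Each hyperedge is a vehicle of speed $V'$ with unit links from its three vertices. There are no other links, so Assumption~\ref{asm:main}(a,b) holds.

\begin{theorem}[Repeated Speeds]\label{thm:hard}
These instances have $\Ecut=1$. If the vertices of $\mathcal H$ can be two-colored with no monochromatic hyperedge, then $E^\star=1$. Otherwise $E^\star\le24/25$. Consequently, Assumption~\ref{asm:main}(c) cannot be dropped, and it is NP-hard to approximate $E^\star$ within any factor below $25/24$.
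\end{theorem}
\begin{proof}
We have $\kappa=1$. Also $\kn\ge3$, since three link-disjoint paths lead to every hyperedge vehicle. Thus $\Ecut=1$. Given a coloring, take $\nu<V_{\min}$ and give the two colors the slopes $\pm(V^2/\nu^2-1)^{1/2}$. Each vertex vehicle receives its offset to within $O(2^{-n})$ and forwards it. Each hyperedge vehicle sees offsets for both slopes and recovers $p$ to within $O(2^{-n})$. Hence $E^\star=1$.

Suppose that no such coloring exists. Take a scheme with error at most $\eps$, where $\eps$ is small, and fix the initial states. The trajectory of a vertex vehicle is determined by its incoming string, which has at most $R=2^n$ values. The trajectory of a hyperedge vehicle is determined by the strings of its three vertices. Put $X=R\eps$ and $\sigma=\eps^{1/8}$. Let $P\subset\Omega$ be a grid of spacing $3\eps$, so that $|P|\gtrsim\eps^{-2}$. For $p\in P$, choose a common arrival time $\tau(p)$, and let $f_i(p)$ be the velocity of vertex vehicle $i$ at that time.

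Call $p$ \emph{crowded} if, for some vertex vehicle, more than $KX$ strings give paths passing within $6\eps$ of $p$. By Lemma~\ref{lem:cover}(i), each path passes this close to $O(1/\eps)$ grid points. So there are $O(\eps^{-2}/K)$ crowded points, and we fix $K$ to make this at most $|P|/2$. In the manner of \cite{BG11}, call $p$ \emph{broad} if three of the $f_i(p)$ are pairwise at least $\sigma$ apart, and \emph{narrow} otherwise.

\emph{Narrow points that are not crowded.} At a narrow point, the velocities $f_i(p)$ are covered by two discs of radius $\sigma$. Assigning each vertex to a disc containing its velocity is a two-coloring. Some hyperedge $\{i,j,l\}$ therefore has velocities pairwise within $2\sigma$. Divide $[0,T]$ into $O(\sigma/\eps)$ intervals of length at most $\eps/\sigma$. Classify the points under consideration by this hyperedge, the string of $i$, and the interval $I$ containing $\tau(p)$. There are $O(R\sigma/\eps)$ classes.

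For any $p$ in a class, the trajectories flown for $p$ satisfy
\[
|z_j(t)-z_i(t)|\le2\eps+2\sigma\cdot\frac{\eps}{\sigma}+A\Big(\frac{\eps}{\sigma}\Big)^2\le5\eps\qquad(t\in I),
\]
and likewise for $l$. Fix one point $p_0$ of the class. As $z_i$ is the same throughout the class, the paths of $j$ and $l$ flown for $p$ pass within $6\eps$ of $p_0$ at time $\tau(p_0)$. Since $p_0$ is not crowded, at most $(KX)^2$ pairs of strings for $j,l$ occur in the class. Each pair fixes the trajectories of $i$ and of the hyperedge vehicle. Their speeds differ, so the pair serves $O(1)$ grid points by Lemma~\ref{lem:cover}(ii). The total number of these points is
\begin{equation}\label{eq:narrow}
O(R\sigma\eps^{-1}X^2)=O(X^3\eps^{1/8}\eps^{-2}).
\end{equation}

\emph{Broad points.} Partition space-time $\R^2\times\R$ into cubes $Q$ of side $\sqrt\eps$. Let $k(Q)$ count the pairs of a vertex vehicle and a string whose graph $\{(z(t),t)\}$ comes within $\eps$ of $Q$. The graphs have bounded length, so $\sum_Qk(Q)\lesssim R\eps^{-1/2}$. For each graph counted by $k(Q)$, take its tangent line at one point within $\eps$ of $Q$.

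Let $b(Q)$ count the broad points with $(p,\tau(p))\in Q$. For such a point, each of its three separated trajectories has a tangent line chosen at a time within $2\sqrt\eps$ of $\tau(p)$. By \eqref{eq:kin}, that line passes within $(1+2A)\eps$ of $(p,\tau(p))$. Its direction is $(f,1)$, where $|f|=V$ and $f$ differs from the arrival velocity by at most $2A\sqrt\eps$. The three vectors $f$ are thus pairwise at least $\sigma/2$ apart on a circle of radius $V$. The determinant of the three directions $(f,1)$ is, up to sign, twice the area of their triangle. This equals the product of the side lengths divided by $2V$, and so is $\gtrsim\sigma^3$.

Apply Lemma~\ref{lem:kak} to the $k(Q)$ lines with $r=(2+2A)\eps$. The integrand is $\gtrsim\sigma^{3/2}$ on $b(Q)$ disjoint balls of radius $\eps$. Hence $b(Q)\lesssim(k(Q)/\sigma)^{3/2}$. Also $b(Q)\lesssim1/\eps$, because the spatial projection of $Q$ contains $O(1/\eps)$ grid points. The geometric mean of these bounds, with weights $2/3$ and $1/3$, gives $b(Q)\lesssim k(Q)\sigma^{-1}\eps^{-1/3}$. The number of broad points is therefore
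\begin{equation}\label{eq:broad}
O(R\eps^{-1/2}\sigma^{-1}\eps^{-1/3})=O(X\eps^{1/24}\eps^{-2}).
\end{equation}

Together, \eqref{eq:narrow} and \eqref{eq:broad} account for at least half of $P$. With $Y=X\eps^{1/24}$, this says $Y+Y^3\gtrsim1$. Thus $2^n\eps^{25/24}=Y\gtrsim1$, and $E^\star\le24/25$. Two-colorability of $3$-uniform hypergraphs is NP-complete \cite{Lovasz73}, which gives the hardness assertion.
\end{proof}

\section{Performance Evaluations}\label{sec:eval}
We evaluate the results analytically on three networks with $d=2$. Distances are relative to the side of $\Omega$.

\subsection{Four Vehicles with One Seeker}
In the first example of \cite{GKS26}, vehicle $1$ is informed, and the links are $1\to2$, $1\to3$, $3\to2$, $2\to4$, and $4\to1$. The speeds are in the ratio $19:22:23:21$. With $n$ bits per link, $\kappa=1$ and $\kn=2$. Theorems~\ref{thm:equal} and~\ref{thm:main} give $\Eloc=1/2$ and $E^\star=1$.

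Here a short explicit code attains the exponent. Take $\nu=V_1$, so that $(a_2,a_3,a_4)\approx(0.584,0.682,0.471)$. Vehicle $1$ sends $\xi_3$ to vehicle $3$, which forwards it to vehicle $2$. Vehicle $1$ also sends $y$ to vehicle $2$. That vehicle computes $\xi_i=\xi_3+(a_3-a_i)y$ for $i=2,4$ and passes on $\xi_4$. With uniform $n$-bit quantizers, the error is at most
\[
\tfrac12\big[(1+a_3)+(a_3-a_4)+(1+a_4)\big]2^{-n}<1.7\cdot2^{-n}.
\]
In a locating scheme, $2^n$ discs centered at the possible estimates of vehicle $3$ must cover $\Omega$, so the error is at least $\pi^{-1/2}2^{-n/2}$. At $n=16$, the two bounds are $2.6\times10^{-5}$ and $2.2\times10^{-3}$.

\subsection{Six Vehicles with Two Seekers}
In the six-vehicle sensing graph of \cite{GKS26}, the seeker-less set $\{2,3,5,6\}$ contains cycles and has distinct speeds. Exactly two links enter it, and each member is reached by two link-disjoint paths. With unit capacities, $\kappa=\kn=2$. Theorem~\ref{thm:iff} gives $E^\star=\Eloc=1$, so locating the target is optimal on this network.

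\subsection{A Vehicle Served by Many Weak Links}
Let $k\ge2$. Give each of $k+1$ relay vehicles a unit link from $0$, and let one more vehicle receive a link of capacity $1/k$ from each relay. With distinct speeds, $\kappa=1$ and $\kn=2$, so $E^\star=1$ while $\Eloc=1/2$. The team arrives together with error $2^{-n+o(n)}$, although by Theorem~\ref{thm:conv}'s covering argument no seeker-less vehicle can locate the target or name its arrival time to that accuracy.

\section{Concluding Remarks}\label{sec:conc}
Simultaneous arrival can require less information than either locating the target or agreeing on the arrival time. In the noiseless kinematic model, its optimal exponent is given by two minimum cuts when the seeker-less vehicles have distinct speeds and acyclic links, and also when they share one speed on any network with a spanning tree. For all speeds and all such networks, the same two cuts decide whether locating the target is optimal. With repeated speeds in the plane, the exponent is NP-hard to approximate.

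One natural case remains open. For cyclic networks with distinct speeds and $\kn>\kappa$, we have proved only that $\kappa/d<E^\star\le\Ecut$. The general code also uses exhaustive list decoding, and we have not optimized the flight time or treated disturbances and autopilot lag.

\end{document}
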